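# A One-Line Proof of Prediction-Powered Validity, and a Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of prediction-powered inference combines confidence sets for a rectifier and an imputed gradient into a confidence set for the minimizer of a convex risk. We prove it at full strength in one displayed line. The proof is shorter than the original, but it uses the same two facts, an identity and a union bound, so it falls short of being a simpler argument in substance. We show that both facts can be recovered from the theorem itself. We also shorten the proof of the asymptotic version while removing its condition on the sample sizes. Finally, we show that when there are several minimizers, the guarantee holds for each one separately but can fail for all of them at once.

## 1 Introduction

Suppose an analyst has a few trusted measurements and a large supply of machine-learning predictions. From the predictions she estimates a gradient, and from the measurements she estimates the bias of that gradient. Angelopoulos, Bates, Fannjiang, Jordan, and Zrnic [1, Theorem 1] showed how to combine the two into a valid confidence set, however poor the predictions are. How little does she need to check in order to trust this guarantee?

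The original proof is already brief, and it is the simplest earlier proof we know. One way to improve on it is to remove bookkeeping. Another is to find an argument with fewer ingredients.

This note does the first and does not achieve the second. It offers a reason not to expect the second: each ingredient of the proof is a special case of the theorem (Proposition 1). There is more to gain for the asymptotic version, which underlies most of the algorithms in [1]. For that result we give a shorter proof under weaker assumptions (Theorem 2).

### 1.1 General principle

At the true parameter, the imputed gradient and its correction sum to zero. A sum can fall outside the sum of two sets only if one of the summands falls outside its own set. The two error probabilities therefore add.

### 1.2 Further preliminaries

We keep the setting of [1]. The labeled pairs $(X_i,Y_i)$, $i\le n$, and the pairs $(\widetilde X_i,\widetilde Y_i)$, $i\le N$, whose outcomes are hidden, are independent draws from one distribution. The predictor $f$ does not depend on these data, and we regard it as fixed.

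Let $\ell_\theta(x,y)$ be convex in $\theta\in\mathbb R^p$, with subgradient $g_\theta(x,y)$. The target $\theta^*$ is any fixed minimizer of $\mathbb E[\ell_\theta(X_1,Y_1)]$. The problem is *nondegenerate* if

$$\mathbb E[g_{\theta^*}(X_1,Y_1)]=0. \tag{1}$$

The *imputed gradient* and the *rectifier* are

$$g^f_\theta=\mathbb E[g_\theta(X_1,f(X_1))],\qquad \Delta_\theta=\mathbb E[g_\theta(X_1,Y_1)-g_\theta(X_1,f(X_1))].$$

For sets, $A+B=\{a+b:a\in A,\ b\in B\}$. As in [1], the expectations are assumed finite and the events measurable.

### 1.3 Warmup: Mean estimation

For $\theta^*=\mathbb E[Y_1]$, the gradient is $g_\theta(x,y)=\theta-y$ and the rectifier is $\Delta=\mathbb E[f(X_1)-Y_1]$. Thus $\theta^*=\mathbb E[f(X_1)]-\Delta$.

Suppose $[a,b]$ misses $\mathbb E[f(X_1)]$ with probability at most $\alpha-\delta$, and $[c,d]$ misses $\Delta$ with probability at most $\delta$. The interval $[a-d,\,b-c]$ can miss $\theta^*$ only if one of these two misses, so its error probability is at most $\alpha$.

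### 1.4 Related work

The closest work is [1]. Theorem 1 and the idea of its proof belong to its authors. Their mean estimator is the difference estimator of survey sampling [2], a connection examined in detail by Mozer [3].

Spending part of an error budget on a nuisance parameter is an older device, used for example by Berger and Boos [4]. Theorem 1 can also be read as the familiar test that rejects when two confidence sets for one quantity are disjoint. Wolfe and Hanley [5] discuss how conservative that test is.

The statistic in Theorem 2 is essentially Welch's two-sample statistic [6], and our proof uses a standard subsequence argument from large-sample testing [7]. We claim no novelty for either. Angelopoulos, Duchi, and Zrnic [8] already allow $n/N\to r\ge0$ in their analysis of prediction-powered point estimates. Luo et al. [9] state federated versions of both theorems, the asymptotic one without a condition on $n/N$.

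The distinction in Section 3.2, between covering each point of a set and covering the whole set, is familiar from Imbens and Manski [10].

## 2 Main theory: Convex estimation

Fix $0<\delta<\alpha<1$. Call two families of random sets $\mathcal R(\theta),\mathcal T(\theta)\subseteq\mathbb R^p$ a *valid pair* if, for every $\theta$,

$$P(\Delta_\theta\notin\mathcal R(\theta))\le\delta,\qquad P(g^f_\theta\notin\mathcal T(\theta))\le\alpha-\delta.$$

The sets may have any shape and may depend on each other in any way. They define the prediction-powered confidence set

$$\mathcal C^{\rm PP}_\alpha=\{\theta:0\in\mathcal R(\theta)+\mathcal T(\theta)\}.$$

**Theorem 1** (Convex estimation; [1, Theorem 1])**.** *Under (1), every valid pair satisfies $P(\theta^*\in\mathcal C^{\rm PP}_\alpha)\ge1-\alpha$.*

All proofs are in Appendix A. The proof in [1] introduces a good event, bounds its probability, expands the true gradient on that event, and applies (1) at the end. Applying (1) first removes the need for the auxiliary event and the expansion.

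What remains is the identity $\Delta_{\theta^*}+g^f_{\theta^*}=0$ and the union bound for two events. The next result recovers both from the conclusion of the theorem.

**Proposition 1** (Converse)**.** *In any estimation problem, the following hold.*

*(a) If $P(\theta_0\in\mathcal C^{\rm PP}_\alpha)\ge1-\alpha$ for every valid pair, then $\Delta_{\theta_0}+g^f_{\theta_0}=0$.*

*(b) For any events $A,B$ with $P(A)\le\delta$ and $P(B)\le\alpha-\delta$, some valid pair has $\{\theta^*\notin\mathcal C^{\rm PP}_\alpha\}=A\cup B$.*

*Consequently, Theorem 1 implies $P(A\cup B)\le P(A)+P(B)$ on every probability space, and its constant $1-\alpha$ cannot be increased.*

Proposition 1 is not a formal lower bound on proof length. It shows that any proof of Theorem 1 at full strength also proves the two facts that our proof consists of.

### 2.1 Algorithms

In practice, [1] uses a normal approximation and does not split the error budget. Define

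$$\hat\Delta_\theta=\frac1n\sum_{i=1}^n\big(g_\theta(X_i,Y_i)-g_\theta(X_i,f(X_i))\big),\qquad \hat g^f_\theta=\frac1N\sum_{i=1}^N g_\theta(\widetilde X_i,f(\widetilde X_i)).$$

Let $\hat\sigma_j^2(\theta)$ and $\hat\tau_j^2(\theta)$ be the empirical variances of the $j$-th coordinates of the summands in these two averages, with divisors $n$ and $N$. Writing $z_q$ for the standard normal $q$-quantile, set

$$\widehat{\mathcal C}_\alpha=\left\{\theta:\ |\hat\Delta_{\theta,j}+\hat g^f_{\theta,j}|\le z_{1-\alpha/(2p)}\sqrt{\frac{\hat\sigma_j^2(\theta)}{n}+\frac{\hat\tau_j^2(\theta)}{N}}\ \text{ for all } j\le p\right\}.$$

**Theorem 2** (Convex estimation: asymptotic version)**.** *Assume (1), and assume that $g_{\theta^*}(X_1,Y_1)$ and $g_{\theta^*}(X_1,f(X_1))$ have finite second moments. Along any sequence of sample sizes with $\min(n,N)\to\infty$,*

$$\liminf P(\theta^*\in\widehat{\mathcal C}_\alpha)\ge1-\alpha.$$

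The moment assumption is the regularity condition used in [1]. The asymptotic theorem there also requires $n/N$ to converge to a limit in $(0,1)$, which excludes the case $n/N\to0$ of abundant predictions. That proof scales the statistic by $\sqrt N$. Scaling it by its own standard deviation makes the requirement unnecessary.

## 3 Extensions

### 3.1 Beyond convex losses and i.i.d. sampling

The proof of Theorem 1 needs only two vectors that sum to zero and a confidence set for each. It therefore applies to any solution of an estimating equation of the form (1), whether or not the equation comes from a convex loss.

It also proves two further results of [1]. For convex estimation under a covariate shift with known density ratio $w$, replace $g_\theta(x,y)$ by $w(x)g_\theta(x,y)$. For convex estimation on a finite population, replace expectations by population averages. Then $g^f_\theta$ is known, so one takes $\mathcal T(\theta)=\{g^f_\theta\}$ and spends all of $\alpha$ on the rectifier.

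We do not treat the nonconvex risk minimization and label-shift theorems of [1].

### 3.2 Inference with several minimizers

The discussion before Theorem 1 in [1] says that, when the minimizer is not unique, the confidence set is guaranteed to contain all minimizers. Theorems 1 and 2 establish this pointwise: each minimizer satisfying (1) is covered at level $1-\alpha$.

One might also read the remark as promising simultaneous coverage, and ask a full-strength proof to deliver that. Under this reading it is false.

**Proposition 2** (Simultaneous coverage can fail)**.** *There is a median estimation problem with continuously distributed outcomes, in which every point of the set of minimizers $\Theta^*$ satisfies (1), such that:*

*(a) some valid pair has $P(\Theta^*\subseteq\mathcal C^{\rm PP}_\alpha)=0$;*

*(b) there are two points of $\Theta^*$ for which the probability that both lie in $\widehat{\mathcal C}_\alpha$ tends to $(1-\alpha)^2$ as $\min(n,N)\to\infty$.*

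Part (a) uses an artificial pair of sets. Part (b) shows that the failure also occurs for the standard normal-approximation procedure.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

Condition (1) says that $\Delta_{\theta^*}+g^f_{\theta^*}=0$, so the union bound gives

$$P\big(0\notin\mathcal R(\theta^*)+\mathcal T(\theta^*)\big)\le P\big(\Delta_{\theta^*}\notin\mathcal R(\theta^*)\big)+P\big(g^f_{\theta^*}\notin\mathcal T(\theta^*)\big)\le\alpha.\qquad\blacksquare$$

### A.2 Proof of Proposition 1

(a) The singletons $\mathcal R(\theta)=\{\Delta_\theta\}$ and $\mathcal T(\theta)=\{g^f_\theta\}$ form a valid pair. Their confidence set is the nonrandom set $\{\theta:\Delta_\theta+g^f_\theta=0\}$. Since $1-\alpha>0$, this set must contain $\theta_0$.

(b) For every $\theta$, let $\mathcal R(\theta)$ be empty on $A$ and equal to $\mathbb R^p$ otherwise. Define $\mathcal T(\theta)$ from $B$ in the same way. This pair is valid, and its confidence set is empty on $A\cup B$ and equal to $\mathbb R^p$ otherwise.

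Now let $A,B$ be events in an arbitrary probability space. The union bound is trivial if $P(A)+P(B)\ge1$, so assume otherwise. On this space, consider mean estimation with all data and predictions equal to zero, which is nondegenerate. For small $\varepsilon>0$, take $\delta=P(A)+\varepsilon$ and $\alpha=P(A)+P(B)+2\varepsilon$. Theorem 1 and part (b) give $P(A\cup B)\le\alpha$. Letting $\varepsilon\downarrow0$ yields the union bound.

Finally, disjoint events with probabilities $\delta$ and $\alpha-\delta$ give coverage exactly $1-\alpha$ in part (b). $\blacksquare$

### A.3 Proof of Theorem 2

Fix a coordinate $j$, and drop $j$ and $\theta^*$ from the notation. Let $\sigma^2$ and $\tau^2$ be the population versions of $\hat\sigma^2$ and $\hat\tau^2$. Put

$$D=\hat\Delta+\hat g^f,\qquad s^2=\frac{\sigma^2}{n}+\frac{\tau^2}{N},\qquad \hat s^2=\frac{\hat\sigma^2}{n}+\frac{\hat\tau^2}{N},\qquad z=z_{1-\alpha/(2p)}.$$

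By a union bound over coordinates, it suffices to show that $\limsup P(|D|>z\hat s)\le\alpha/p$.

By (1), $D=(\hat\Delta-\Delta)+(\hat g^f-g^f)$. If $\sigma=\tau=0$, then $D=0$ almost surely and we are done. Otherwise, let $a=\sigma/(s\sqrt n)$ and $b=\tau/(s\sqrt N)$. Then $a^2+b^2=1$, and

$$\frac Ds=a\,\frac{\sqrt n(\hat\Delta-\Delta)}{\sigma}+b\,\frac{\sqrt N(\hat g^f-g^f)}{\tau},\qquad \frac{\hat s^2}{s^2}=a^2\frac{\hat\sigma^2}{\sigma^2}+b^2\frac{\hat\tau^2}{\tau^2}.$$

If one population variance is zero, that sample's centered mean and empirical variance vanish almost surely, and we omit its terms.

The two standardized means are independent, and each converges in distribution to $\mathcal N(0,1)$ by the central limit theorem. Every subsequence of sample sizes has a further subsequence along which $(a,b)$ converges to a unit vector, and along it $D/s\Rightarrow\mathcal N(0,1)$. Hence $D/s\Rightarrow\mathcal N(0,1)$ along the whole sequence.

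By the law of large numbers, $\hat s^2/s^2$ is a convex combination of ratios that tend to one in probability, so it also tends to one in probability. Slutsky's theorem now gives $P(|D|>z\hat s)\to\alpha/p$. $\blacksquare$

### A.4 Proof of Proposition 2

Let $Y_i$ be uniform on $[-3,-2]\cup[2,3]$, let $X_i=\operatorname{sign}(Y_i)$, and let $f(x)=x$. Use the median loss $\ell_\theta(x,y)=|y-\theta|/2$, with subgradient $g_\theta(x,y)=\mathbf 1\{y\le\theta\}-1/2$. Then $\Theta^*=[-2,2]$, and every point of this interval satisfies (1).

(a) The variable $W=|Y_1|-2$ is uniform on $[0,1]$. Let $\mathcal T(\theta)=\mathbb R$. Let $\mathcal R(\theta)$ be empty if $\theta=W$ and equal to $\mathbb R$ otherwise. The pair is valid because $P(W=\theta)=0$ for each fixed $\theta$. Its confidence set is $\mathbb R\setminus\{W\}$, which omits a minimizer almost surely.

(b) Let $Q$ and $\widetilde Q$ be the fractions of negative features in the labeled and unlabeled samples, and put $z=z_{1-\alpha/2}$.

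At $\theta=-1$, every summand of $\hat\Delta_\theta$ is zero, and the summands of $\hat g^f_\theta$ are $\mathbf 1\{\widetilde X_i<0\}-1/2$. Therefore

$$-1\in\widehat{\mathcal C}_\alpha\iff|\widetilde Q-1/2|\le z\sqrt{\widetilde Q(1-\widetilde Q)/N}.$$

At $\theta=1$, every summand of $\hat g^f_\theta$ is $1/2$, and the summands of $\hat\Delta_\theta$ are $\mathbf 1\{X_i<0\}-1$. Therefore

$$1\in\widehat{\mathcal C}_\alpha\iff|Q-1/2|\le z\sqrt{Q(1-Q)/n}.$$

These two events depend on different samples, so they are independent. Each has probability tending to $1-\alpha$, by the central limit theorem and Slutsky's theorem. The probability that both occur thus tends to $(1-\alpha)^2<1-\alpha$. $\blacksquare$
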